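\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pk}{\operatorname{pk}}
\newcommand{\des}{\operatorname{des}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Far Is $k$-wise Independence from Total Independence\\ for Convex Uncertainty Variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talak, Karaman, and Modiano use a tetrahedron inscribed in a cube to show that pairwise independent uncertainty variables need not be totally independent. We study how far this example can be pushed. Consider $N$ real uncertainty variables that are $k$-wise independent and have a compact convex joint set. We prove that the fraction of the product of the marginals filled by the joint set is at least the probability that a random permutation of $N$ letters has at least $N-k$ peaks. In particular, the tetrahedron is extremal. The fraction can vanish if and only if $k\le N/2$, and is otherwise at least $(2/\pi)^N$. For every fixed $m=N-k$, the largest possible missing fraction has order $(2m)^N/(N^{m-1}N!)$, and error-correcting codes attain this order. For exchangeable variables, the worst-case fraction rises from zero to one at $k=N/2+\Theta(\sqrt N)$. Without symmetry, it tends to one when $k/N$ stays above $2/3$ by a fixed margin, and its $N$th root tends to one when $k\ge0.63N$. The exact location of the transition without symmetry remains open.
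\end{abstract}

\section{Introduction}

Bounded uncertainty has long been described by sets in estimation and control. Talak, Karaman, and Modiano~\cite{TKM} organize this practice into a theory of \emph{uncertainty variables} (UVs). A UV is specified by the set of values it may take. Marginals are obtained by projection, and variables are independent when their joint set is a product.

Independence is what makes such a description small. A joint set in $\R^N$ can be very complicated, whereas a product of $N$ intervals is given by $2N$ numbers. It is therefore useful to know how much is lost when variables that are only partly independent are treated as totally independent.

Something is lost. Theorem~3 of~\cite{TKM} exhibits three pairwise independent UVs whose joint set is a tetrahedron, filling one third of the cube. This is offered as a parallel with random variables, and for arbitrary sets the failure is as bad as possible. The set $\{x\in[0,1]^N : \sum_i x_i\in\mathbb{Z}\}$ has volume zero, although any $N-1$ of its coordinates are totally independent.

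The tetrahedron, however, is convex, as are the polytopic and elliptic UVs proposed in~\cite{TKM}. Can a convex example do worse than one third? What happens with $N$ variables, of which any $k$ are independent? How large must $k$ be before the joint set is forced to be almost the whole product?

\subsection{Contribution}

Let $v(N,k)$ be the infimum of the fraction of the product of the marginals that is filled by the compact convex joint set of $N$ real, $k$-wise independent UVs. Let $\pk_N$ and $\des_N$ be the numbers of peaks and descents of a uniformly random permutation. Let $A(N,d)$ be the largest size of a binary code of length $N$ and minimum distance at least $d$. Our main result is that, for $1\le m\le N/2$,
\begin{equation}\label{eq:main}
A(N,2m)\,\PP(\des_N<m)\;\le\;1-v(N,N-m)\;\le\;\PP(\pk_N<m).
\end{equation}
The two sides agree when $m=1$. This gives $v(N,N-1)=1-2^{N-1}/N!$, so the example in~\cite{TKM} cannot be improved. The upper bound also shows that $v(N,k)$ jumps from $0$ to at least $(2/\pi)^N$ as $k$ passes $N/2$. We then prove that the lower bound in~\eqref{eq:main} is tight up to a constant factor for every fixed $m$.

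We next take $k$ proportional to $N$. For exchangeable UVs, we show that the transition from vanishing to full volume occurs at $N/2$, in a window of order $\sqrt N$. For general convex UVs,~\eqref{eq:main} gives $v(N,k)\to1$ for $k\ge(2/3+\epsilon)N$. A second argument gives $v(N,k)^{1/N}\to1$ for $k\ge0.63N$. We do not close the gap between these constants and $1/2$.

\subsection{Related Works}

Independence of UVs also appears, under the name of unrelatedness, in Nair's nonstochastic information theory~\cite{Nair}. We know of no quantitative comparison of $k$-wise and total independence for convex sets in that literature.

In convex geometry, our question asks for a lower bound on volume from coordinate projections. The Loomis--Whitney inequality~\cite{LW} goes in the opposite direction. Campi, Gardner, and Gronchi~\cite{CGG} point out that the volumes of coordinate projections alone give no lower bound. The known substitutes use sections~\cite{Meyer}, a coordinate frame adapted to the body~\cite{CGrG}, or projections onto all subspaces of a given dimension~\cite{CKK}. Here the frame is fixed, and the additional information is that the projections are full cubes.

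The question of dimension, rather than volume, is classical in a dual form. Subspaces that meet the relative interiors of all faces of the cube of codimension $k$ correspond to $k$-neighborly centrally symmetric polytopes. These were studied by McMullen and Shephard~\cite{MS} and by Linial and Novik~\cite{LN}. The value $N/2$ in our elementary Theorem~\ref{thm:core} is the counterpart of a bound in~\cite{MS}. Our concern is the volume beyond that point. The discrete problem of meeting all subcubes with few vertices is discussed in~\cite{BLM}; it involves no convex hull.

Two ideas in our proofs have precedents. Bounding an integral over a polytope through the behavior on its faces is in the spirit of the toric inequalities for successive minima~\cite{BPS}. Playing two constraints against each other, as in Lemma~\ref{lem:two}, is suggested by Plotkin's bound for codes~\cite{Plotkin}.

\subsection{Notations}

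We write $[N]=\{1,\dots,N\}$ and $Q_N=[-1,1]^N$. The volume $\vol$ is normalized so that the ambient cube has volume one. A face of codimension $k$ is obtained by fixing $k$ coordinates at extreme values. The support function of $U$ is $h_U(a)=\max_{x\in U}\ip{a}{x}$, and $t_+=\max(t,0)$. Inequalities between vectors are coordinatewise.

A permutation $\tau$ of $[N]$ has a \emph{descent} at $i$ if $\tau_i>\tau_{i+1}$. It has a \emph{peak} at $i$, where $1<i<N$, if $\tau_{i-1}<\tau_i>\tau_{i+1}$.

We use McDiarmid's inequality~\cite{McD} in the following form. Suppose that a function of $N$ independent random variables changes by at most $2$ when one of them is changed. Then the probability that it deviates from its mean by at least $t$, in a given direction, is at most $e^{-t^2/(2N)}$.

\subsection{Organization}

Section~\ref{sec:kwise} defines $k$-wise independence and finds the points that every joint set must contain. Section~\ref{sec:vol} proves the bound by peaks. Section~\ref{sec:codes} gives the examples from codes, and Section~\ref{sec:trans} studies the transition. Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

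\section{$k$-wise Independence}\label{sec:kwise}

As in~\cite{TKM}, UVs $X_{1:N}$ are described by their joint uncertainty set $U$. The uncertainty set $U_{X_S}$ of a subcollection is the projection of $U$ onto the coordinates in $S$.

\begin{framed}
\begin{definition}
The UVs $X_{1:N}$ are \emph{$k$-wise independent} if $U_{X_S}=\times_{i\in S}U_{X_i}$ for every $S\subset[N]$ of size $k$.
\end{definition}
\end{framed}

Pairwise and total independence are the cases $k=2$ and $k=N$. We assume that $U\subset\R^N$ is compact and convex, and that no variable is constant. Rescaling the variables, we may take every marginal to be $[-1,1]$. A convex subset of a cube is the whole cube exactly when it contains all the vertices. Hence $k$-wise independence says that $U$ meets every face of $Q_N$ of codimension $k$.

\begin{framed}
\begin{definition}
For $1\le k\le N$, let $\cU(N,k)$ be the family of compact convex subsets of $Q_N$ that meet every face of codimension $k$, and let
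\[
v(N,k)=\inf\{\vol(U) : U\in\cU(N,k)\}.
\]
\end{definition}
\end{framed}

Independence limits how deeply a linear constraint can cut into the cube.

\begin{framed}
\begin{lemma}\label{lem:support}
Let $U\in\cU(N,k)$ and $a\in\R^N$, and let $\lambda$ be the $k$th largest of the numbers $|a_i|$. For every $q\in[-1,1]^N$ with $\sum_i q_i\le 2k-N$,
\[
h_U(a)\;\ge\;\sum_i\bigl||a_i|-\lambda\bigr|+(2k-N)\lambda\;\ge\;\sum_i q_i|a_i|.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $S$ index the $k$ largest $|a_i|$. There is an $x\in U$ with $a_ix_i=|a_i|$ for all $i\in S$. Thus $h_U(a)\ge\sum_{i\in S}|a_i|-\sum_{i\notin S}|a_i|$, which equals the middle expression. For the second inequality, sum $q_i|a_i|\le\bigl||a_i|-\lambda\bigr|+q_i\lambda$ over $i$.
\end{IEEEproof}

\begin{framed}
\begin{theorem}\label{thm:core}
The intersection of all sets in $\cU(N,k)$ is $\{x\in Q_N : \|x\|_1\le2k-N\}$. Moreover, $v(N,k)=0$ if and only if $k\le N/2$.
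\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $x\in Q_N$ satisfy $\|x\|_1\le2k-N$. Lemma~\ref{lem:support} with $q_i=|x_i|$ gives $\ip{a}{x}\le h_U(a)$ for all $a$, so $x\in U$. Conversely, for each $\sigma\in\{\pm1\}^N$, the set $\{x\in Q_N:\ip{\sigma}{x}\le2k-N\}$ belongs to $\cU(N,k)$: on any face of codimension $k$, give the free coordinates the values $-\sigma_i$. This proves the first claim, and hence $v(N,k)>0$ for $k>N/2$.

If $k\le N/2$, the free coordinates of a face can cancel the sum of the fixed ones. So the null set $\{x\in Q_N:\sum_ix_i=0\}$ belongs to $\cU(N,k)$.
\end{IEEEproof}

The common part in Theorem~\ref{thm:core} is small. For $N=2k-1$ its volume is only $1/N!$. We show next that each individual set is much larger.

\section{Volume of the Joint Uncertainty Set}\label{sec:vol}

We compare $U$ with the sets obtained from it by conditioning and by marginalization. Let $s_i$ be the average of the normalized $(N-1)$-dimensional volumes of the two sections $U\cap\{x_i=1\}$ and $U\cap\{x_i=-1\}$. Let $\pi_i$ be the normalized volume of the projection of $U$ that forgets $x_i$.

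\begin{framed}
\begin{lemma}\label{lem:rec}
Let $U\in\cU(N,N-m)$ be a polytope, where $1\le m<N/2$. Then
\[
\vol(U)\;\ge\;\frac{2m}{N}\cdot\frac1N\sum_i s_i+\Bigl(1-\frac{2m}{N}\Bigr)\cdot\frac1N\sum_i\pi_i .
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
By Theorem~\ref{thm:core}, the origin is interior to $U$. For each facet $G$ of $U$ that does not lie in the boundary of $Q_N$, let $a^G$ be its outer unit normal multiplied by $2^{-N}$ times its Euclidean area. Decomposing $U$ into pyramids with apex at the origin gives
\[
N\vol(U)=\sum_i s_i+\sum_G h_U(a^G).
\]
Almost every point of the $i$th projection is covered twice by the projections of the facets of $U$. Therefore
\[
\pi_i=s_i+\sum_G|a^G_i|.
\]
Lemma~\ref{lem:support}, with all $q_i$ equal to $1-2m/N$, gives $h_U(a^G)\ge(1-2m/N)\|a^G\|_1$. Hence
\[
N\vol(U)\ge\sum_is_i+\Bigl(1-\frac{2m}{N}\Bigr)\sum_i(\pi_i-s_i),
\]
which is the claim.
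\end{IEEEproof}

The weights in Lemma~\ref{lem:rec} are those of the classical recursion for peaks.

\begin{framed}
\begin{theorem}\label{thm:peaks}
For all $1\le k\le N$,
\[
v(N,k)\;\ge\;\PP(\pk_N\ge N-k).
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Write $m=N-k$ and $p(N,m)=\PP(\pk_N\ge m)$. We use induction on $N$. If $m=0$, both sides equal one. If $m\ge N/2$, then $p(N,m)=0$. So let $1\le m<N/2$.

Every member of $\cU(N,k)$ contains a polytope in $\cU(N,k)$, namely the convex hull of one of its points from each face of codimension $k$. The sections in Lemma~\ref{lem:rec} belong to $\cU(N-1,k-1)$, and the projections belong to $\cU(N-1,k)$. By induction,
\begin{equation}\label{eq:rec}
v(N,k)\ge\frac{2m}{N}\,p(N-1,m)+\Bigl(1-\frac{2m}{N}\Bigr)p(N-1,m-1).
\end{equation}

Now insert the letter $N$ into one of the $N$ gaps of a permutation of $[N-1]$ with $j$ peaks. The number of peaks stays $j$ for the two end gaps and the $2j$ gaps next to a peak. It becomes $j+1$ for every other gap. Consequently,
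\[
p(N,m)=p(N-1,m)+\Bigl(1-\frac{2m}{N}\Bigr)\PP(\pk_{N-1}=m-1),
\]
and this is the right side of~\eqref{eq:rec}.
\end{IEEEproof}

\begin{framed}
\begin{corollary}\label{cor:peaks}
1) If $k>N/2$, then $v(N,k)\ge(2/\pi)^N$.

\noindent 2) If $k\ge2N/3+t$ with $t\ge0$, then $v(N,k)\ge1-e^{-t^2/(2N)}$.
\end{corollary}
\end{framed}
\begin{IEEEproof}
An alternating permutation $\tau_1<\tau_2>\tau_3<\cdots$ has $\lfloor(N-1)/2\rfloor$ peaks, which is at least $N-k$ when $k>N/2$. The proportion of such permutations is~\cite{StanleyAlt}
\[
2\Bigl(\frac2\pi\Bigr)^{N+1}\sum_{j\ge0}\frac{(-1)^{j(N+1)}}{(2j+1)^{N+1}}\;\ge\;\frac4\pi\cdot\frac89\cdot\Bigl(\frac2\pi\Bigr)^N\;\ge\;\Bigl(\frac2\pi\Bigr)^N.
\]
For the second part, generate the permutation by ranking $N$ independent uniform numbers. The mean of $\pk_N$ is $(N-2)/3$ for $N\ge2$. Changing one number affects at most three consecutive positions, which hold at most two peaks. Since $N-k-1\le\E\pk_N-t$, McDiarmid's inequality gives the claim.
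\end{IEEEproof}

The theorem also applies after inference. If $j<k$ of the variables are observed, then the posterior set of the others lies in $\cU(N-j,k-j)$, whatever the observed values. Its volume is therefore at least $\PP(\pk_{N-j}\ge N-k)$.

\section{Extremal Examples}\label{sec:codes}

In this section we use the cube $[0,1]^N$. The tetrahedron of~\cite{TKM} consists of the points of $[0,1]^3$ at $\ell_1$ distance at least one from each of $100$, $010$, $001$, and $111$. These four words form a code of minimum distance two. Other codes give other orders of independence.

\begin{framed}
\begin{theorem}\label{thm:codes}
1) For $1\le m\le N/2$, we have $1-v(N,N-m)\ge A(N,2m)\,\PP(\des_N<m)$.

\noindent 2) For $N\ge2$, we have $v(N,N-1)=1-2^{N-1}/N!$. In particular, $v(3,2)=1/3$.

\noindent 3) For every fixed $m\ge1$, as $N\to\infty$,
\[
1-v(N,N-m)=\Theta\!\left(\frac{(2m)^N}{N^{m-1}\,N!}\right).
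\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $C\subset\{0,1\}^N$ have minimum distance at least $2m$, and put
\[
U=\{x\in[0,1]^N : \|x-c\|_1\ge m\text{ for all }c\in C\}.
\]
This is a polytope, because $\|x-c\|_1$ is affine on the cube. The removed corners $\{\|x-c\|_1<m\}$ are pairwise disjoint and relatively open. A face of dimension $m$ is connected, so if it missed $U$ it would lie in a single corner. But it has a vertex at distance at least $m$ from any given $c$. Hence $U$ meets every face of dimension $m$.

The volume of each corner is the probability that $N$ independent uniform numbers in $[0,1]$ have sum less than $m$. This equals $\PP(\des_N<m)$~\cite{StanleyEul}, which proves the first part.

For $m=1$, we have $A(N,2)=2^{N-1}$ and $\PP(\des_N=0)=1/N!$. The insertion argument in Theorem~\ref{thm:peaks} gives $\PP(\pk_N=0)=2^{N-1}/N!$. The two bounds coincide, proving the second part.

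For fixed $m$, shortened BCH codes with an added parity bit give $A(N,2m)\ge2^{N-1}/(2N)^{m-1}$~\cite{MacS}. Each corner has volume at least $(m^N-N(m-1)^N)/N!$. This proves the lower bound in the third part. The matching upper bound is proved in Appendix~\ref{app:codes}.
\end{IEEEproof}

\section{Transition to Full Volume}\label{sec:trans}

We now ask how large $k$ must be for the joint set to fill most of the cube. We first answer this for variables that play symmetric roles, as they do in the tetrahedron.

\subsection{Exchangeable Variables}

\begin{framed}
\begin{definition}
The UVs $X_{1:N}$ are \emph{exchangeable} if $U$ is invariant under permutations of the coordinates. We write $v_{\rm ex}(N,k)$ for the infimum of $\vol(U)$ over such $U\in\cU(N,k)$.
\end{definition}
\end{framed}

\begin{framed}
\begin{theorem}\label{thm:exch}
If $k=N/2+1+t$ with $t>0$, then $v_{\rm ex}(N,k)\ge1-2e^{-t^2/(2N)}$. As $N\to\infty$, we have $v_{\rm ex}(N,k)\to1$ if and only if $(k-N/2)/\sqrt N\to\infty$. If $k\le N/2+o(\sqrt N)$, then $v_{\rm ex}(N,k)\to0$.
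\end{theorem}
\end{framed}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:exch}.
\end{IEEEproof}

\subsection{General Variables}

The bound of Theorem~\ref{thm:peaks} is exponentially small when $k/N$ is a constant below $2/3$. Its proof treats each facet separately, whereas independence requires a single point of each face to satisfy all the constraints together. Using two constraints at a time shows that the volume is not exponentially small just below $2/3$.

\begin{framed}
\begin{theorem}\label{thm:063}
As $N\to\infty$, we have $v(N,\lceil0.63N\rceil)^{1/N}\to1$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:063}.
\end{IEEEproof}

Thus, for $k\ge0.63N$, replacing the joint set by the product of its marginals overstates its log-volume by $o(1)$ per variable.

\section{Conclusion}\label{sec:conc}

Convexity limits how far $k$-wise independent uncertainty variables can be from total independence. We bounded the volume of their joint set by the distribution of peaks in a permutation. We showed that the tetrahedron of~\cite{TKM} is extremal, and that codes give examples of the optimal order for every fixed $N-k$. We also located the transition to full volume for exchangeable variables.

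We expect that $v(N,k)\to1$ whenever $k\ge(1/2+\epsilon)N$, with no symmetry assumption. We have not proved this.

\appendix

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:codes}}\label{app:codes}

Fix $m$, let $N$ be large, and let $U\subset[0,1]^N$ be a compact convex set meeting every face of dimension $m$. Implied constants depend only on $m$. We assign the missing volume to the vertices of the cube, and show that the vertices which receive much of it obey a packing bound.

For a vertex $c$, let $U_c=\{|x-c|:x\in U\}$, with absolute values taken coordinatewise. This is a reflected copy of $U$. Put
\[
R_c=\{u\in[0,1]^N : \text{there is no }p\in U_c\text{ with }p\le u\}.
\]
If a point $x$ of the cube is not in $U$, choose $a$ with $\ip{a}{x}>h_U(a)$. Set $c_i=1$ when $a_i>0$, and $c_i=0$ otherwise. Then $\ip{|a|}{|x-c|}<\ip{|a|}{p}$ for all $p\in U_c$, so $|x-c|\in R_c$. Therefore
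\begin{equation}\label{eq:sumR}
1-\vol(U)\le\sum_c\vol(R_c).
\end{equation}

The indicator vector of any $m$-element set dominates a point of $U_c$. Every $z\in[0,1]^N$ with $\|z\|_1\ge m$ dominates a convex combination of such indicators. Hence
\begin{equation}\label{eq:dom}
z\in[0,1]^N,\ \|z\|_1\ge m\quad\Longrightarrow\quad z\notin R_c.
\end{equation}

Call a nonempty set $J\subset[N]$ of size at most $2m-1$ \emph{deficient at $c$} if $U_c$ contains a point supported in $J$ with $\ell_1$ norm at most $m-\frac12$. Choose a maximal family $J_1,\dots,J_{r(c)}$ of pairwise disjoint deficient sets, with corresponding points $p^1,\dots,p^{r(c)}$. Let $B_c$ be the union of these sets. Then $|B_c|\le2m\,r(c)$, and every set deficient at $c$ meets $B_c$.

\emph{Step 1: deficient sets reduce the missing volume.} Let $u\in R_c$ have all coordinates at most $\frac12$. Define
\[
t_l=\frac1{2m}\min_{i\in J_l}u_i,\qquad T=\sum_lt_l,\qquad z=\frac{u-\sum_lt_lp^l}{1-T}.
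\]
By~\eqref{eq:dom}, $\|u\|_1<m$. So $T<\frac12$ and $z\in[0,1]^N$. If $z$ dominated a point of $U_c$, then by convexity so would $u=(1-T)z+\sum_lt_lp^l$. Hence $\|z\|_1<m$, which gives $\|u\|_1-(m-\frac12)T<m(1-T)$. That is,
\[
g(u):=\|u\|_1+\frac1{4m}\sum_l\min_{i\in J_l}u_i<m.
\]
The function $g$ is positively homogeneous, and the minimum of $j$ independent exponential variables of rate one is exponential of rate $j$. So the set $\{u\ge0:g(u)<m\}$ has volume
\[
\frac{m^N}{N!}\int_{\R_+^N}e^{-g(u)}\,du=\frac{m^N}{N!}\prod_l\frac{|J_l|}{|J_l|+1/(4m)}\le\frac{m^N}{N!}\,\rho^{r(c)},\qquad \rho=\frac{8m^2}{8m^2+1}.
\]
Adding the points with $\|u\|_1<m$ that have a coordinate above $\frac12$, we obtain
\begin{equation}\label{eq:volR}
\vol(R_c)\le\frac{m^N\rho^{r(c)}+N(m-\frac12)^N}{N!}.
\end{equation}

\emph{Step 2: few vertices have few deficient sets.} For an integer $1\le s\le\sqrt N$, let $V_s=\{c:r(c)\le s\}$. Suppose that $c,c'\in V_s$ differ exactly on a set $I$ with $1\le|I|\le2m-1$. We claim that $I$ meets $B_c\cup B_{c'}$.

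If not, extend $I$ to a set $J$ of size $\max(m,|I|)$ that avoids $B_c\cup B_{c'}$. This is possible because $4ms+m\le N$. The face through $c$ with free coordinates $J$ contains $c'$ and a point $x\in U$. We have
\[
\|x-c\|_1+\|x-c'\|_1\le|I|+2(|J|-|I|)\le2m-1.
\]
So $J$ is deficient at $c$ or at $c'$, which is a contradiction.

Now choose $L=2ms+1$ disjoint blocks of coordinates, each of size $\ell=\lfloor N/L\rfloor$. For every $c\in V_s$, some block avoids $B_c$. Fix a block $Z$ and the values of the coordinates outside $Z$. By the claim, the vertices $c\in V_s$ with these values and with $B_c\cap Z=\emptyset$ are at pairwise distance at least $2m$. Their Hamming balls of radius $m-1$ in $\{0,1\}^Z$ are disjoint, so there are at most $2^\ell/\binom{\ell}{m-1}$ of them. Thus
\[
|V_s|\le\frac{L\,2^N}{\binom{\ell}{m-1}}=O\!\left(\frac{s^m2^N}{N^{m-1}}\right).
\]
It follows that
\[
\sum_c\rho^{r(c)}\le\sum_{1\le s\le\sqrt N}\rho^{s-1}|V_s|+2^N\rho^{\sqrt N}=O\!\left(\frac{2^N}{N^{m-1}}\right).
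\]
Substitute~\eqref{eq:volR} into~\eqref{eq:sumR}. The terms involving $m-\frac12$ contribute $N(2m-1)^N/N!$, which is of smaller order. We conclude that $1-\vol(U)=O\bigl((2m)^N/(N^{m-1}N!)\bigr)$.

\subsection{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

The slab $\{x\in Q_N:|\sum_ix_i|\le(2k-N)_+\}$ is permutation invariant. It lies in $\cU(N,k)$, because the $N-k$ free coordinates of a face can offset the sum of the fixed ones by any amount up to $N-k$. By the central limit theorem, its volume tends to zero if $k\le N/2+o(\sqrt N)$. Its volume stays away from one along any sequence on which $(k-N/2)/\sqrt N$ is bounded above. It remains to prove the lower bound.

We work in $[0,1]^N$ and put $m=N-k$. For a point $x$, define
\[
\Delta(x)=\sup_{0\le z\le1}\bigl|\#\{i:x_i\le z\}-Nz\bigr|.
\]
For uniform $x$, the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant~\cite{Massart} states that $\PP(\Delta>r)\le2e^{-2r^2/N}$. It therefore suffices to show that $\Delta(x)\le t/2$ implies $x\in U$. For such an $x$, integration by parts gives
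\begin{equation}\label{eq:koksma}
\Bigl|\sum_if(x_i)-N\int_0^1f\Bigr|\le\frac t2\int_0^1|f'|
\end{equation}
for every continuous piecewise linear $f$. In particular, $m\le\sum_ix_i\le k$.

For $0\le j\le k$, choose $y^j\in U$ whose first $j$ coordinates are $1$ and whose last $k-j$ coordinates are $0$. The coordinate sum of $y^0$ is at most $m$, and that of $y^k$ is at least $k$. So some point on some segment $[y^j,y^{j+1}]$ has the same coordinate sum as $x$. Average this point over all permutations of its middle $m+1$ coordinates. The result is a point
\[
y=(\underbrace{1,\dots,1}_{j},\underbrace{z,\dots,z}_{m+1},\underbrace{0,\dots,0}_{k-1-j})\in U,\qquad \sum_iy_i=\sum_ix_i.
\]

We use the standard characterization of majorization~\cite{MOA}. Given equal sums, $x$ is a convex combination of permutations of $y$ if
\begin{equation}\label{eq:major}
\sum_i(x_i-w)_+\le\sum_i(y_i-w)_+\quad\text{for all }w\in[0,1].
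\end{equation}
Equality holds at $w=0$ and $w=1$. The left side is convex in $w$, and the right side is affine on $[0,z]$ and on $[z,1]$. So we need only check $w=z$, in the case $0<z<1$.

If~\eqref{eq:major} fails there, then $\sum_i(x_i-z)_+>j(1-z)$. Since the coordinate sums are equal, we also have $\sum_i(z-x_i)_+>(k-1-j)z$. The function
\[
f(w)=\frac{(w-z)_+}{1-z}+\frac{(z-w)_+}{z}
\]
then satisfies $\sum_if(x_i)>k-1$. But $\int_0^1f=\frac12$ and $\int_0^1|f'|=2$, so~\eqref{eq:koksma} gives $\sum_if(x_i)\le N/2+t=k-1$. This contradiction proves~\eqref{eq:major}, and hence $x\in U$.

\subsection{Two Lemmas for Theorem~\ref{thm:063}}

From here on, $\alpha=0.63$ and $\theta=1-\alpha=0.37$. The first lemma is the statement about two constraints.

\begin{framed}
\begin{lemma}\label{lem:two}
Let $U\in\cU(n,k)$ with $k\ge\alpha n$. Let $a,a'\in\R^n$, and let $\sigma,\sigma'\in\{\pm1\}^n$ satisfy $\sigma_ia_i=|a_i|$ and $\sigma'_ia'_i=|a'_i|$ for all $i$. Then the inequalities
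\[
h_U(a)<\theta\|a\|_1-\alpha|\ip{a}{\sigma'}|,\qquad h_U(a')<\theta\|a'\|_1-\alpha|\ip{a'}{\sigma}|
\]
cannot both hold.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Suppose that they do. The $k$th largest $|a_i|$ is positive, since otherwise Lemma~\ref{lem:support} would give $h_U(a)\ge\|a\|_1$. The same holds for $a'$. Rescale $a$ and $a'$ so that both of these values equal one. Put $u_i=|a_i|$, $u'_i=|a'_i|$, $\epsilon_i=\sigma_i\sigma'_i$, and
\begin{align*}
H&=\frac{h_U(a)+h_U(a')}{2n}, & S&=\frac1{2n}\sum_i(u_i+u'_i),\\
R&=\frac1{2n}\sum_i\bigl(|u_i-1|+|u'_i-1|\bigr), & B&=\frac1{2n}\Bigl|\sum_i\epsilon_i(u_i+u'_i)\Bigr|.
\end{align*}
Since $2k-n\ge0.26n$, Lemma~\ref{lem:support} and our supposition give
\begin{equation}\label{eq:H}
R+0.26\le H<0.37S-0.63B.
\end{equation}
As $S\le1+R$, this implies $R+B<11/63$.

Let $f$ be the fraction of indices with $\epsilon_i=-1$. Then $1-2f=\frac1n\sum_i\epsilon_i\le B+R$, so $f>26/63$. Take $q_i=1$ when $\epsilon_i=1$, and $q_i=-0.8$ otherwise. We have $\sum_iq_i=(1-1.8f)n<0.26n$. Applying Lemma~\ref{lem:support} to $a+a'$ gives
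\[
2nH\ge h_U(a+a')\ge\sum_{\epsilon_i=1}(u_i+u'_i)-0.8\sum_{\epsilon_i=-1}|u_i-u'_i|\ge n(S-B)-1.6nR.
\]
Together with~\eqref{eq:H}, this yields $0.13S<0.8R$. Also, $0.37S>R+0.26$ by~\eqref{eq:H}. Hence $0.13(R+0.26)<0.296R$, and so $R>0.2$. This contradicts $R<11/63$.
\end{IEEEproof}

The second lemma performs conditioning and marginalization on many coordinates at once. Fix $0<\delta<\frac12$, a vector $c\in\{\pm1\}^n$, and a convex function $\varphi:\R^n\to\R$. Form a random function $\varphi_\omega$ by treating each coordinate $i$ independently, as follows:
\begin{itemize}
\item with probability $\delta\alpha$, fix it at $-c_i$;
\item with probability $\delta\theta$, minimize over it in $[-1,1]$;
\item with probability $1-\delta$, keep it as a variable.
\end{itemize}
Let $\operatorname{clip}$ move each coordinate of a vector to the nearest point of $[-1,1]$. For $x\in Q_n$, define
\[
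\psi_c(x)=\min_{b\in\alpha c+\theta Q_n}\varphi\Bigl(\operatorname{clip}\frac{x-\delta b}{1-\delta}\Bigr).
\]
We write $M(\cdot)$ for the mean of a function over the cube of its variables.

\begin{framed}
\begin{lemma}\label{lem:minor}
We have $M(\psi_c)=\E_\omega M(\varphi_\omega)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
First let $n=1$ and, by symmetry, $c=1$. Let $p$ minimize $\varphi$ on $[-1,1]$. The minimum defining $\psi_c(x)$ is over the clipped image of the interval
\[
\Bigl[\frac{x-\delta}{1-\delta},\ \frac{x-\delta(\alpha-\theta)}{1-\delta}\Bigr].
\]
By convexity, it is attained at the point of that image nearest to $p$. As $x$ runs from $-1$ to $1$, this point first rests at $-1$ for a length $2\delta\alpha$. It then moves from $-1$ to $1$ at speed $1/(1-\delta)$, pausing at $p$ for a length $2\delta\theta$. Thus
\[
M(\psi_c)=\delta\alpha\,\varphi(-1)+\delta\theta\,\varphi(p)+(1-\delta)M(\varphi).
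\]

For general $n$, $\psi_c(x)$ is the minimum of $\varphi$ over a product of intervals $I_i(x_i)$. Fix $x_2,\dots,x_n$. Apply the case $n=1$ to the convex function
\[
y_1\longmapsto\min\{\varphi(y):y_i\in I_i(x_i)\text{ for }i\ge2\}.
\]
Each resulting term is a minimum over $\prod_{i\ge2}I_i(x_i)$ of a convex function of $n-1$ variables, or an average of such minima over $y_1$. Induction on $n$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:063}}\label{app:063}

Let $\mathcal F_n$ be the class of convex functions $\varphi:\R^n\to\R$ that are $1$-Lipschitz for the $\ell_1$ norm and satisfy $\min_F\varphi\le0$ on every face $F$ of $Q_n$ of codimension at most $\lceil\alpha n\rceil$. Put
\[
D_n=\sup_{\varphi\in\mathcal F_n}M(\varphi),\qquad d=\limsup_{n\to\infty}\frac{D_n}{n}.
\]
We have $0\le D_n\le2n$. We first show that $d=0$. Suppose that $d>0$, and take $\delta=d/12$. Along a sequence of $n$ tending to infinity, choose $\varphi\in\mathcal F_n$ with $M(\varphi)\ge dn-o(n)$.

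\emph{Step 1: the mean of $\psi_c$ is smaller than that of $\varphi$.} Suppose that $\varphi_\omega$ has $s$ fixed coordinates and $n'$ remaining variables. It is convex and $1$-Lipschitz. Fixing one more coordinate raises the minimum of $\varphi$ on a face by at most $2$. Therefore
\[
\varphi_\omega-2\bigl(s+\lceil\alpha n'\rceil-\lceil\alpha n\rceil\bigr)_+\in\mathcal F_{n'}.
\]
The quantity $s+\alpha n'$ is a sum of $n$ independent variables in $[0,1]$, with total mean $\alpha n$. So the subtracted term has expectation $O(\sqrt n)$. Also, $D_{n'}\le dn'+o(n)$ uniformly in $n'\le n$. Lemma~\ref{lem:minor} gives, uniformly in $c$,
\begin{equation}\label{eq:meanpsi}
M(\psi_c)\le(1-\delta)dn+o(n).
\end{equation}

\emph{Step 2: typical gradients violate Lemma~\ref{lem:two}.} Let $U=\{y\in Q_n:\varphi(y)\le0\}$, which lies in $\cU(n,\lceil\alpha n\rceil)$. Let $x$ be uniform on $Q_n$, and let $a=\nabla\varphi(x)$, which exists almost surely. By convexity,
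\begin{equation}\label{eq:tangent}
h_U(a)\le\ip{a}{x}-\varphi(x).
\end{equation}
Put $\delta'=\delta/(1-\delta)$, so that $(x-\delta b)/(1-\delta)=x+\delta'(x-b)$. Since $b\in Q_n$, clipping affects coordinate $i$ only if $|x_i|>1-2\delta$, and then moves it by at most $2\delta'$. Let $T(x)$ be the number of such coordinates. Convexity and the Lipschitz condition give
\begin{equation}\label{eq:psi}
\psi_c(x)\ge\varphi(x)+\delta'\bigl(\ip{a}{x}-\alpha\ip{a}{c}-\theta\|a\|_1-2T(x)\bigr).
\end{equation}

Each of $\varphi$, $\psi_c$, and $T$ changes by at most $2$ when one coordinate of $x$ changes, and $\E T=2\delta n$. By~\eqref{eq:meanpsi} and McDiarmid's inequality, with probability $1-o(1)$, uniformly in $c$,
\[
\psi_c(x)\le\varphi(x),\qquad T(x)\le3\delta n,\qquad\varphi(x)>dn/2=6\delta n.
\]
Combining these with~\eqref{eq:tangent} and~\eqref{eq:psi}, we find that, for large $n$ and every $c\in\{\pm1\}^n$,
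\begin{equation}\label{eq:typ}
\PP\bigl(h_U(a)<\theta\|a\|_1+\alpha\ip{a}{c}\bigr)>\tfrac34.
\end{equation}

Take an independent copy $a'$ of $a$. Let $\sigma$ and $\sigma'$ be their sign vectors, with the sign of zero taken to be $1$. By independence, we may apply~\eqref{eq:typ} to $a$ with $c=\sigma'$ and $c=-\sigma'$, and to $a'$ with $c=\sigma$ and $c=-\sigma$. All four events hold together with positive probability. This contradicts Lemma~\ref{lem:two}. Hence $D_n=o(n)$.

\emph{Step 3: from distance to volume.} Let $U\in\cU(N,\lceil\alpha N\rceil)$ be arbitrary. The $\ell_1$ distance to $U$ belongs to $\mathcal F_N$. By Markov's inequality, at least half of $Q_N$ lies within distance $r=2D_N+1=o(N)$ of $U$.

Fix $\epsilon>0$. Rounding toward zero writes any vector of $\ell_1$ norm at most $r$ as a point of $\epsilon Q_N$ plus a point of $\epsilon\mathbb Z^N$ of norm at most $r$. With $j=\lfloor r/\epsilon\rfloor=o(N)$, there are at most $2^j\binom{N+j}{j}=e^{o(N)}$ such lattice points. By Theorem~\ref{thm:core}, $\frac14Q_N\subset U$, so $U+\epsilon Q_N\subset(1+4\epsilon)U$. Therefore
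\[
\tfrac12\le e^{o(N)}(1+4\epsilon)^N\vol(U),
\]
uniformly in $U$. Taking $N$th roots, and letting first $N\to\infty$ and then $\epsilon\to0$, proves the theorem.

\end{document}
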